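# PARTIAL REGULARITY OF THE HOMOGENIZED ZONE IN THE OPTIMAL TWO-MATERIAL TORSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed problem of maximizing the torsional rigidity of a beam made of two isotropic materials, on a bounded Lipschitz planar cross-section. The optimal proportion θ was known to have a derivative along the level curves of the state function. We prove that it has locally bounded variation outside a locally finite family of exceptional level sets. We then show that the homogenized zone is open up to a null set and is swept by circular arcs. An open dense part of it is covered by regular arcs, near which the free boundaries with the pure materials are real analytic and θ is analytic up to them. On almost every level, every arc is regular, except possibly arcs of maximal opening at whose midpoint infinitely many islands of one pure material accumulate. No smoothness of the optimal design is assumed.

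**Key words.** optimal design, homogenization, free boundary, bounded variation, obstacle problem

**AMS subject classifications.** 49J20, 35B65, 35R35

## 1. Introduction.

Consider a beam with cross-section $\Omega\subset\mathbb R^2$, to be filled with two isotropic materials whose inverse shear moduli are $0<\alpha<\beta$. The stiffer material $\alpha$ may occupy an area of at most $\kappa\in(0,|\Omega|)$. One looks for the arrangement of greatest torsional rigidity. In general no partition of $\Omega$ is optimal, and fine laminates must be admitted. With $c=(\beta-\alpha)/\alpha$, the relaxed problem of Murat and Tartar [19] reads, up to a constant factor,

$$\min\left\{\int_\Omega\Big(\frac{|\nabla u|^2}{1+c\theta}-2u\Big)dx:\ u\in H^1_0(\Omega),\ \theta\in L^\infty(\Omega;[0,1]),\ \int_\Omega\theta\,dx\le\kappa\right\}.\tag{1.1}$$

Here $\theta$ is the local proportion of the material $\alpha$. The flux $\sigma=\nabla u/(1+c\theta)$ is unique, and there is $\mu>0$ such that

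$$\theta=0\ \text{ in }\{|\sigma|<\mu\},\qquad \theta=1\ \text{ in }\{|\sigma|>\mu\}.\tag{1.2}$$

We call $H=\{0<\theta<1\}$ the *homogenized zone*.

This zone was studied numerically by Goodman, Kohn, and Reyna [12] and by Kawohl, Stara, and Wittum [14]. Casado-Díaz [8] proved that $\sigma$ is in $H^1$ and that $\theta$ has an $L^2$ derivative along the level curves of $u$. Removing a smoothness hypothesis from [19], he deduced that $|H|>0$ in every simply connected $C^{1,1}$ domain other than a disc. Continuity of the flux and uniqueness for planar problems of this type were later studied by Lledos [17], [18]. See also [1], [4] for the limit in which one material is void.

Thus the homogenized zone is nearly always present. However, these results do not control the variation of $\theta$ across the level curves, where the equation degenerates, and they do not describe the boundary of $H$. We address both questions for an arbitrary bounded Lipschitz domain.

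Our first result (Theorem 3.1) is

$$\theta,\ \nabla u\in BV_{loc}\big(\{x\in\Omega:\ u(x)\notin\mathcal T\}\big),\tag{1.3}$$

where the set of exceptional values $\mathcal T$ can accumulate only at zero. A value is exceptional only if its level set contains a half-circle of radius exactly $\mu$ on which $|\sigma|=\mu$.

Our main result (Theorem 4.1) describes $H$. Up to a null set, it is open and is swept by circular arcs of radius $\mu$ and opening at most $2\arccos(\alpha/\beta)$. We call an arc regular if, in a neighborhood of it, the laminate is separated from the pure materials by two analytic curves and $\theta$ is analytic up to these curves. We prove:

- The regular arcs cover an open dense subset of the homogenized zone.
- On almost every level, an arc can fail to be regular only if it has the maximal opening and infinitely many components of $\{|\sigma|<\mu\}$ accumulate at its midpoint.

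That the level curves of a smooth solution are circular in $H$ follows at once from the equation and is not new. What we add is the regularity across these curves and at their ends. To our knowledge, no regularity of the boundary of the homogenized zone in (1.1) had been proved without a priori assumptions. When the control is a potential or a source, $BV$ estimates and free boundary regularity are available [6], [9], [10], but the operator is then uniformly elliptic. For the related degenerate problem of scalar plasticity, the analysis in [2] assumes that the saturated set is convex.

To prove (1.3), we find a linear equation for the derivative of $1/|\nabla u|$ across the level curves and apply Kato's inequality [13]. A duality argument provides the test function. We then continue the circles beyond $H$. The difference between $\sigma$ and the flux carried by these circles has a stream function which solves a perturbed obstacle problem. This recalls the reduction of elastoplastic torsion to an obstacle problem [5]. Here, however, the data are unknown, and they couple the two ends of each arc. We therefore improve flatness at both ends simultaneously, by comparison with the classical obstacle problem in the spirit of [3]. Analyticity follows by Lewy's method of solving an ordinary differential equation in the complex domain [16].

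## 2. Preliminary results for the torsion problem.

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain and $(u,\theta)$ solves (1.1). From [8, Theorems 2.1, 2.2, and 3.1] we use that $\sigma$ is unique, belongs to $H^1_{loc}\cap L^\infty_{loc}$, and satisfies (1.2) for some $\mu\ge0$. Since $-\operatorname{div}\sigma=1$, we have $\sigma\ne0$ a.e. Hence $\kappa<|\Omega|$ forces $\mu>0$.

We replace $\Omega$, $\sigma$, $\theta$ by $\Omega/\mu$, $-\sigma(\mu x)/\mu$, $\theta(\mu x)$, and we put $v(x)=-u(\mu x)/\mu^2$. This normalization is kept from now on. With $s=|\sigma|$, it gives

$$\nabla v=(1+c\theta)\sigma,\qquad \operatorname{div}\sigma=1,\qquad \theta=0\text{ in }\Omega_0=\{s<1\},\qquad\theta=1\text{ in }\Omega_1=\{s>1\}.\tag{2.1}$$

We write $M=\{s=1\}$, $\lambda=1+c=\beta/\alpha$, and $L_t=\{v=t\}$. The function $v$ is continuous in $\overline\Omega$ and negative in $\Omega$, so $L_t$ is a compact subset of $\Omega$ for $t<0$. We use the notation $(\xi_1,\xi_2)^\perp=(-\xi_2,\xi_1)$.

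By (2.1), $\sigma=a(\nabla v)$, where

$$a(\xi)=S(|\xi|)\frac{\xi}{|\xi|},\qquad S(p)=\min\{p,\max\{1,p/\lambda\}\}.$$

Extend $S$ as an odd function and set $S_\varepsilon(p)=(1-\varepsilon)(S*\rho_\varepsilon)(p)+\varepsilon p$, where $\rho_\varepsilon$ is an even mollifier supported in $(-\varepsilon,\varepsilon)$. Then $S_\varepsilon(p)=p$ near zero and, for $p\geq 0$,

$$p/\lambda\le S_\varepsilon(p)\le p,\qquad \varepsilon\le S_\varepsilon'\le1,\qquad S'_\varepsilon\ge1/\lambda\ \text{ outside }(1-\varepsilon,\lambda+\varepsilon).\tag{2.2}$$

The corresponding field $a_\varepsilon$ is the 1-Lipschitz gradient of a convex function. Therefore

$$|a_\varepsilon(\xi)-a_\varepsilon(\xi')|^2\le(a_\varepsilon(\xi)-a_\varepsilon(\xi'))\cdot(\xi-\xi'),\tag{2.3}$$

and the same holds for $a$. Let $v_\varepsilon\in H^1_0(\Omega)\cap C^\infty(\Omega)$ solve $\operatorname{div}a_\varepsilon(\nabla v_\varepsilon)=1$. Put $\sigma_\varepsilon=a_\varepsilon(\nabla v_\varepsilon)$ and $A_\varepsilon=\nabla a_\varepsilon(\nabla v_\varepsilon)$. Caccioppoli's inequality for the differentiated equation gives

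$$\sum_{i=1}^2\int_{\Omega'}|\partial_i\sigma_\varepsilon|^2dx\le\sum_{i=1}^2\int_{\Omega'}A_\varepsilon\nabla\partial_iv_\varepsilon\cdot\nabla\partial_iv_\varepsilon\,dx\le C(\Omega')\qquad\forall\,\Omega'\Subset\Omega.\tag{2.4}$$

The next lemma is of a known type (see [17]). We prove it because we need the convergence statement.

**LEMMA 2.1.** *The flux $\sigma$ is continuous in $\Omega$, and $\sigma_\varepsilon\to\sigma$ locally uniformly.*

*Proof.* By (2.3) and the two equations,

$$\int_\Omega|\sigma_\varepsilon-a_\varepsilon(\nabla v)|^2dx\le\int_\Omega(a(\nabla v)-a_\varepsilon(\nabla v))\cdot\nabla(v_\varepsilon-v)\,dx\le C\varepsilon .$$

So $\sigma_\varepsilon\to\sigma$ in $L^2$. The function $g=x_2-\sigma_{\varepsilon,2}$ satisfies $-\nabla^\perp g=\partial_1\sigma_\varepsilon=A_\varepsilon\nabla\partial_1v_\varepsilon$. It therefore solves the elliptic equation $\operatorname{curl}(A_\varepsilon^{-1}\nabla^\perp g)=0$ and obeys the maximum and minimum principles. Lebesgue's oscillation lemma gives

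$$(\operatorname{osc}_{B_r}g)^2\log(R/r)\le C\int_{B_R}|\nabla g|^2dx$$

for concentric balls in $\Omega$. The same applies to $x_1-\sigma_{\varepsilon,1}$, and (2.4) yields local equicontinuity. ∎

In the open set $\{\sigma\ne0\}$ we put

$$n=\sigma/s=(\cos\varphi,\sin\varphi),\qquad\tau=n^\perp,\qquad V=1/|\nabla v|.$$

Near a point of this set, rotate the axes so that $n$ is close to $(0,1)$. The map $x\mapsto(x_1,v(x))$ is then bi-Lipschitz. We call its inverse $(y,t)\mapsto(y,Y(y,t))$, on a small rectangle $J\times I$, a *chart*. We have

$$Y_y=-n_1/n_2,\qquad Y_t=V/n_2.\tag{2.5}$$

The first function is continuous and belongs to $H^1$. Thus the level sets are $C^1$ curves with normal $n$. Moreover, $\partial_yY_t=\partial_tY_y\in L^2$, so $Y_t\in L^2(I;H^1(J))$. Written in the variables $x$, this equality of mixed derivatives is

$$\partial_n\varphi=-\partial_\tau V/V.\tag{2.6}$$

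It follows that $\operatorname{curl}\sigma=s\,\partial_n\varphi-\partial_\tau s=s\,\partial_\tau\log(1+c\theta)$. Hence

$$\operatorname{curl}\sigma=-\frac{\partial_\tau V}{V}\,\chi_H\quad\text{a.e. in }\Omega.\tag{2.7}$$

**LEMMA 2.2.** *For a.e. $t$, the function $V$ is continuous on $L_t\cap\{\sigma\neq0\}$, and $M\cap L_t$ is the set where $1/\lambda\le V\le1$. Every arc contained in $M\cap L_t$ lies on a unit circle with outer normal $n$, and on it $V=e\cdot n$ for a constant vector $e$.*

*Proof.* The first assertion follows from (2.5) and $s=S(1/V)$. Since $\nabla s=0$ a.e. in $M$, we have $\partial_\tau\varphi=\operatorname{div}n=1$ a.e. in $M$. Thus, outside a null set of levels, all arcs in $M\cap L_t$ have curvature one.

Fix a chart and an interval $J'\subset J$ with rational endpoints. Let $E$ be the set of those remaining levels whose graph over $J'$ lies in $M$. The center $P(t)$ of this graph is determined by two of its points, so it is Lipschitz on $E$. Differentiating $|(y,Y(y,t))-P(t)|=1$ at a.e. $t\in E$ gives

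$$V=n_2Y_t=P'(t)\cdot n.\tag{2.8}$$

Countably many charts and intervals suffice, and the constant vectors agree on overlapping arcs. ∎

A *laminated arc* is a component of $M\cap L_t$ which is not a point. For the levels in Lemma 2.2, its opening is less than $\pi$, because $e\cdot n>0$ on it. On these levels we call a point *mixed* if $1/\lambda<V<1$ there. A *mixed arc* is a component of the set of mixed points of $L_t$. It corresponds to a full component of $\{n\in S^1:\ 1/\lambda<e\cdot n<1\}$.

Along a mixed arc, $V''=-V$. Thus its two end values belong to $\{1/\lambda,1\}$ and cannot both be $1$. If the arc has length $l$, then

$$|\partial_\tau V|\le C/l,\qquad\text{and}\qquad|\partial_\tau V|\le l\ \text{ if the end values agree.}\tag{2.9}$$

The next proof uses propagation along level curves, as in [4], [18].

**LEMMA 2.3.** *The functions $v_\varepsilon$ converge locally uniformly to $v$. In particular, (1.1) has a unique solution.*

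*Proof.* By (2.2) and Lemma 2.1, the $v_\varepsilon$ are locally uniformly Lipschitz. Any limit $v_*\in H^1_0(\Omega)$ has a gradient parallel to $\sigma$ and equal to $\nabla v$ outside $M$. So $v_*-v$ depends only on $t$ in each chart, and it is locally constant outside $M$.

For a.e. $t$, every point of $M\cap L_t$ can be joined along $L_t\cap\{\sigma\ne0\}$ to a point outside $M$. Covering this path by charts shows that $v_*-v$ is constant near the first point. By the coarea formula, $\nabla(v_*-v)=0$ a.e. ∎

## 3. Bounded variation of the optimal proportion.

Let $\mathcal T$ be the set of $t<0$ such that $M\cap L_t$ contains a half-circle of radius one with outer normal $n$.

**THEOREM 3.1.** *The set $\mathcal T$ has no accumulation point in $(-\infty,0)$. The functions $\theta$ and $\nabla v$ belong to $BV_{loc}(\{x\in\Omega:\ v(x)\notin\mathcal T\})$.*

*Remark 1.* If the original domain contains no half-circle of radius $\mu$, then $\theta\in BV_{loc}(\Omega)$. In a disc, $M$ is a circle of normalized radius $2$, so $\mathcal T$ is empty, and $\theta$ jumps across $M$. Thus $BV$ cannot be replaced by $W^{1,1}$.

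*Proof of Theorem 3.1.*

*Step 1.* Suppose that $t_j\in\mathcal T$ converge to $t_0<0$, with $t_j\ne t_0$. For a subsequence, the corresponding half-circles, with centers $P_j$, converge to a half-circle $P_0+\Sigma\subset M\cap L_{t_0}$. We have $P_j\ne P_0$ for large $j$, and we may assume that $(P_j-P_0)/|P_j-P_0|\to d$.

For $\xi$ in the interior of $\Sigma$, the $j$th half-circle contains a point $P_0+(1+\delta_j)\xi$ with

$$\delta_j=(P_j-P_0)\cdot\xi+O(|P_j-P_0|^2).$$

Since $1/2\le\nabla v\cdot\xi\le2\lambda$ near $P_0+\xi$, we have $|t_j-t_0|/(2\lambda)\le|\delta_j|\le2|t_j-t_0|$. Hence $|d\cdot\xi'|\le4\lambda|d\cdot\xi|$ for all $\xi,\xi'\in\Sigma$. This is impossible, because a closed half-circle contains a vector orthogonal to $d$.

*Step 2.* Outside $M$, the function $v$ is smooth and $\theta$ is locally constant. So we fix $t_0\notin\mathcal T$ with $K=M\cap L_{t_0}\neq\emptyset$ and work near $K$. Define

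$$\mathcal L\eta=\nabla^2\eta\,\tau\cdot\tau-\frac{\partial_n\eta}{s}+\frac{\eta}{s^2}.$$

We claim that there is $\eta\in C^\infty(\mathbb R^2)$ such that

$$\eta>0\quad\text{and}\quad\mathcal L\eta<0\quad\text{on }K.\tag{3.1}$$

Otherwise, the subspace $\{(\eta,-\mathcal L\eta)\}$ of $C(K)^2$ misses the open cone of positive pairs. The Hahn–Banach theorem then gives nonnegative measures $m,\tilde m$ on $K$, not both zero, such that

$$\int\mathcal L\eta\,dm=\int\eta\,d\tilde m\qquad\forall\,\eta\in C^\infty(\mathbb R^2).\tag{3.2}$$

Taking $\eta=1$ shows that $m\ne0$.

In a chart, write $Y=Y(\cdot,t_0)\in C^1$, regard $m$ and $\tilde m$ as measures in $y$, and put $\rho=n_2^2m$. Functions equal to $g(y)$ near the graph give, in (3.2),

$$q'=\tilde m-m,\qquad\text{where }q=\rho'+n_1m.$$

Hence $q$, and then $\rho$, is locally of bounded variation. It follows that $m$ has a locally bounded density and that $\rho$ is locally Lipschitz. Functions equal to $x_2g(y)$ near the graph give

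$$(Y\rho)''+(Yn_1m)'+Ym-2(Y'\rho)'-n_2m=Y\tilde m .$$

By the preceding identity, this reduces to $(Y'\rho)'=Y'q-n_2m$. Therefore $Y'$ is locally Lipschitz in $\{\rho>0\}$. There we have $\rho Y''=(Y'n_1-n_2)m=-m/n_2$, that is,

$$Y''=-(1+Y'^2)^{3/2}.$$

We have shown that $m$ has a continuous density $h$ with respect to length on the level curve, and that each component of $\{h>0\}$ lies on a unit circle with outer normal $n$. Since $t_0\notin\mathcal T$, such a component is an arc of length $l<\pi$. On it, (3.2) says that $h''+h\ge0$, and $h$ vanishes at both ends. Let $z\in(0,l)$ be arclength. Testing with $\sin(\pi z/l)$ gives

$$\Big(1-\frac{\pi^2}{l^2}\Big)\int_0^lh\sin(\pi z/l)\,dz\ge0 .$$

This contradiction proves (3.1).

After multiplying by a cutoff, we may assume that $0\le\eta\in C_c^\infty(\{\sigma\ne0\})$. Choose $\delta>0$, an open set $N$ with $K\subset N\Subset\{\eta>0\}$, and an open interval $I\ni t_0$ such that

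$$\mathcal L\eta\le-2\delta\ \text{ in }N,\qquad M\cap\{v\in\overline I\}\subset N.\tag{3.3}$$

*Step 3.* In this step and the next, $s,n,\tau,\varphi,V$ refer to the smooth function $v_\varepsilon$. By Lemma 2.1, for small $\varepsilon$ the functions $s$ and $V$ are bounded above and below by positive constants on $\operatorname{supp}\eta$. We regard $s=S_\varepsilon(1/V)$ as a function of $V$ and define

$$T=V\partial_n,\qquad D=\partial_\tau,\qquad k=\operatorname{div}n=D\varphi,\qquad\hat T=T+kV,\qquad w=TV.$$

By (2.6), $T\varphi=-DV$. This gives $TD-DT=-kVD$, that is, $\hat TD=DT$. Hence

$$\hat Tk=-D^2V,\qquad\hat T^2k+D(Dw-kV\,DV)=0.\tag{3.4}$$

The equation $\partial_ns+sk=1$ reads

$$k=\frac1s+\gamma w,\qquad\gamma=-\frac{s_V}{sV}=\frac{S_\varepsilon'(1/V)}{sV^3}.\tag{3.5}$$

Put $G=V/s$. Then $(1/s)_V=\gamma G$ and $G_V=1/s+\gamma GV$. Inserting (3.5) into the second identity of (3.4), we obtain

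$$\hat T^2(\gamma w)+D^2w-D(\gamma Vw\,DV)=-\hat T^2(1/s)+D(G\,DV).$$

On the right-hand side we use

$$\begin{aligned}
\hat T(1/s)&=G(2\gamma w+1/s),\\
D(G\,DV)&=G_V(DV)^2+kG_Vw-\hat T(Gk),\\
\hat T(G/s)&=w/s^2+3\gamma G^2w+G^2/s .
\end{aligned}$$

The second of these comes from the first identity of (3.4). The result is

$$\mathcal Mw:=\hat T^2(\gamma w)+3\hat T(G\gamma w)+D^2w-D(\gamma Vw\,DV)+\frac w{s^2}=f,\tag{3.6}$$

where

$$f=G_V\big((DV)^2+\gamma w^2\big)-5\gamma G^2w-2G^2/s.$$

The functions $\gamma>0$, $G$, and $G_V$ are bounded on $\operatorname{supp}\eta$ independently of $\varepsilon$. With $p=|\nabla v_\varepsilon|$, we also have

$$S_\varepsilon'(p)(\partial_np)^2+\frac sp(\partial_\tau p)^2=A_\varepsilon\nabla p\cdot\nabla p\le\sum_iA_\varepsilon\nabla\partial_iv_\varepsilon\cdot\nabla\partial_iv_\varepsilon .$$

So (2.4) gives

$$\int_{\operatorname{supp}\eta}\big((DV)^2+\gamma w^2+|f|\big)dx\le C.\tag{3.7}$$

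*Step 4.* We regard $\mathcal M$ as a linear operator with smooth coefficients acting on $w$. Its principal part $\gamma T^2+D^2$ is elliptic. Kato's inequality therefore gives $\mathcal M|w|\ge-|f|$ in the sense of distributions.

For the measure $dx/V$, the adjoints of $\hat T$ and $D$ are $-T$ and $-D$. Indeed, $\hat Tg=V\operatorname{div}(gn)$ and $\tau/V=\nabla^\perp v_\varepsilon$. Thus

$$\mathcal M^*\xi=\gamma T^2\xi-3G\gamma\,T\xi+D^2\xi+\gamma V\,DV\,D\xi+\xi/s^2 .$$

Take $\xi=\eta\,\zeta(v_\varepsilon)$, where $0\le\zeta\in C_c^\infty(I)$ equals one near $t_0$. Since $Tv_\varepsilon=1$, $Dv_\varepsilon=0$, and $Tn=-(DV)\tau$, we have

$$|T\xi|+|D\xi|\le C,\qquad|T^2\xi|\le C(1+|w|+|DV|),\qquad D^2\xi=\zeta(v_\varepsilon)(\nabla^2\eta\,\tau\cdot\tau-k\,\partial_n\eta).$$

Let $\mathcal L_\varepsilon$ be the operator $\mathcal L$ built from $\sigma_\varepsilon$. By (3.5),

$$\mathcal M^*\xi\le\zeta(v_\varepsilon)\mathcal L_\varepsilon\eta+C\gamma(1+|w|+|DV|).$$

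Kato's inequality and (3.7) now yield

$$-\int\zeta(v_\varepsilon)\,\mathcal L_\varepsilon\eta\,|w|\,\frac{dx}V\le C.\tag{3.8}$$

For small $\varepsilon$, we have $\mathcal L_\varepsilon\eta\le-\delta$ in $N$. By (3.3) and Lemma 2.3, $\operatorname{supp}\xi\setminus N$ lies in a fixed compact set disjoint from $M$. There $\gamma$ is bounded below, by (2.2) and Lemma 2.1. So (3.7) controls that part of the integral in (3.8), and we conclude that

$$\int_N\zeta(v_\varepsilon)|w|\,dx\le C.$$

Together with (3.7) and (2.4), this bounds $\nabla v_\varepsilon=n/V$ in $W^{1,1}$ on a fixed neighborhood of $K$. Hence $\nabla v$ has bounded variation there. So does $\theta$, which is a Lipschitz function of $|\nabla v|$. ∎

## 4. Applications to the smoothness of the homogenized zone.

We write $n(\varphi)=(\cos\varphi,\sin\varphi)$ and $\omega=\arccos(1/\lambda)$.

A laminated arc in $L_{t_0}$ is called *regular* if there are an open interval $I\ni t_0$, a number $\delta>0$, and real analytic functions $P:I\to\mathbb R^2$ and $\varphi_-<\varphi_+:I\to\mathbb R$ with the following properties.

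- The map
$$\Phi(\varphi,t)=P(t)+n(\varphi)\tag{4.1}$$
is a diffeomorphism from $\{t\in I,\ \varphi_-(t)-\delta<\varphi<\varphi_+(t)+\delta\}$ onto a neighborhood $\mathcal N$ of the closed arc.
- The set $M\cap\mathcal N$ is the image of $\{\varphi_-(t)\le\varphi\le\varphi_+(t)\}$, and on it
$$v=t,\qquad\sigma=n(\varphi),\qquad\frac1{1+c\theta}=P'(t)\cdot n(\varphi).$$
- Each of the two components of $\mathcal N\setminus M$ lies in $\Omega_0$ or in $\Omega_1$, and there $v$ is analytic up to the free boundary $t\mapsto\Phi(\varphi_\pm(t),t)$. The function $\theta$ is Lipschitz in $\mathcal N$.

**THEOREM 4.1.** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. The solution of (1.1), normalized as in (2.1), has the following properties.*

- *For a.e. $t$, the functions $\theta$ and $\nabla v$ are continuous at every point of $L_t$. Every laminated arc in $L_t$ is a circular arc of radius one and opening at most $2\omega$.*
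- *For a.e. $t$, every laminated arc in $L_t$ is regular, except possibly when its opening equals $2\omega$ and every neighborhood of its midpoint contains a component of $\Omega_0$.*
- *The zone $H$ agrees up to a null set with an open set $O$. The regular arcs cover an open dense subset of $O$.*

Continuity at a point means that the essential oscillation over shrinking balls tends to zero.

By [8, Theorem 3.3], $|H|>0$ if $\Omega$ is simply connected, of class $C^{1,1}$, and not a disc. We thus obtain the following.

**COROLLARY 4.2.** *In every simply connected $C^{1,1}$ domain other than a disc, the optimal design has regular arcs. In any bounded Lipschitz domain for which $\Omega_0$ has locally finitely many components, $\theta$ is analytic on an open subset of $O$ of full measure in $O$.*

*Remark 2.* We do not know whether the exceptions in Theorems 3.1 and 4.1 are necessary. The results are interior ones, and their proofs use both the dimension two and the constant right-hand side.

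We need three lemmas and a classical result on the obstacle problem.

We call a chart $J\times I$ a *patch* if its image lies in $M$ and there is a Lipschitz curve $P:I\to\mathbb R^2$, with $e=P'\in BV(I)$, such that:

- the level $t$ of the chart lies on the unit circle centered at $P(t)$;
- $V=e(t)\cdot n\in(1/\lambda,1)$ a.e. in the chart.

We always take $e$ right-continuous.

**LEMMA 4.3.** *For a.e. $t_0$, every mixed point of $L_{t_0}$ lies in a patch.*

*Proof.* Cover $\{\sigma\neq0,\ v\notin\mathcal T\}$ by countably many relatively compact charts. By Theorem 3.1, in each of them there is a finite measure $m$ such that

$$\|V(\cdot,t)-V(\cdot,t')\|_{L^1(J)}\le m([t,t'])\tag{4.2}$$

for $t<t'$ outside a null set. Take $t_0$ outside these null sets and the sets of atoms. Around a mixed point, shrink $J$ so that $1/\lambda+2\delta\le V(\cdot,t_0)\le1-2\delta$ on $J$, for some $\delta>0$.

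Suppose that the level $t$ over $J$ is not contained in one mixed arc. Then each component of $\{y\in J:1/\lambda<V(y,t)<1\}$ has an endpoint where $V\in\{1/\lambda,1\}$. By (2.9), $V$ stays within $\delta$ of this value on a fraction at least $\delta/C$ of the component. At nonmixed points, $|V(y,t)-V(y,t_0)|\ge2\delta$. Hence

$$\|V(\cdot,t)-V(\cdot,t_0)\|_{L^1(J)}\ge\delta^2|J|/C.$$

By (4.2), this fails for a.e. $t$ in a small interval $I\ni t_0$.

By continuity, all the levels of $J\times I$ are then unit circular arcs contained in $M$, and (2.8) holds. The vector $P'(t)$ is determined by the integrals of $V(\cdot,t)$ over two disjoint subintervals of $J$, through an invertible linear system with Lipschitz coefficients. So (4.2) gives $P'\in BV(I)$. ∎

Let $O$ be the union of all patches. It agrees with $H$ up to a null set. Fix countably many patches covering $O$ and countably many charts covering $\{\sigma\ne0\}$. We call $t_0$ *good* if the conclusions of Lemmas 2.2 and 4.3 hold at $t_0$ and, for each of these charts and patches with $t_0\in I$:

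- $t_0$ is a Lebesgue point of $t\mapsto Y_t(\cdot,t)\in C(\overline J)$;
- in a patch, $e$ is differentiable at $t_0$ and $V=e(t_0)\cdot n$ on the level $t_0$;
- in a patch with $|e(t_0)|=1$, $t_0$ is a density point of $\{|e|=1\}$.

Almost every level is good.

**LEMMA 4.4.** *If $t_0$ is good, then $\nabla v$ is continuous at every point of $L_{t_0}$.*

*Proof.* This is clear outside $M$. It also holds at mixed points, because $e$ is continuous at $t_0$. These two kinds of points are dense in $L_{t_0}$, since $e\cdot n$ is not constant on any arc.

Let $x^0\in M\cap L_{t_0}$, $\xi=n(x^0)/V(x^0)$, and $\delta>0$. In a chart, choose two points of the above kinds, over $y_1<y_2$, on either side of $x^0$ and so close to it that $|n/V-\xi|<\delta$ on the arc between them. Then choose good levels $t_1<t_0<t_2$ close to $t_0$, with $Y_t(\cdot,t_i)$ uniformly close to $Y_t(\cdot,t_0)$. Let $B$ be the image of $(y_1,y_2)\times(t_1,t_2)$.

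Near the two vertical sides of $B$, we have $|\nabla v-\xi|\le2\delta$ a.e. Along the other two sides, $v$ is uniformly differentiable and satisfies the same bound, because $t\mapsto Y(\cdot,t)\in C(\overline J)$ is differentiable at $t_1$ and $t_2$. So, for a unit vector $d$ and small $h>0$,

$$g=v(\cdot+hd)-v-h(\xi\cdot d+3\delta)<0\quad\text{on }\partial B.$$

Test the equation $\operatorname{div}(\sigma(\cdot+hd)-\sigma)=0$ with $g^+\chi_B$. By (2.3), $\sigma(\cdot+hd)=\sigma$ a.e. in $B\cap\{g>0\}$. Thus $\nabla g^+$ is parallel to $\sigma$, and $g^+$ is constant along the level curves. These curves reach $\partial B$, so $g^+=0$. Letting $h\to0$ gives $|\nabla v-\xi|\le3\delta$ a.e. in $B$. ∎

**LEMMA 4.5.** *Let $m\in\{0,1\}$. Let $U\in H^2$ near the origin vanish on a set $Z$ and satisfy $|\Delta U|\le C|x|^m$. Assume that, for some $A\in\mathbb R$ and some unit vector $\nu$,*

$$r^{-m}(\Delta U)(rx)\to A(x\cdot\nu)^m\chi_{\{x\cdot\nu>0\}},\qquad\chi_Z(rx)\to\chi_{\{x\cdot\nu<0\}}$$

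*locally in measure as $r\to0$. Then*

$$r^{-m-2}U(rx)\to \frac{A}{(m+2)!}\big((x\cdot\nu)^+\big)^{m+2}\quad\text{in }C^1_{loc}(\mathbb R^2).$$

*Proof.* Suppose that $Q(r)=r^{-m-2}\sup_{B_r}|U|$ is unbounded. Choose $r_j\to0$ with $Q(r_j)\to\infty$ and $Q(2r_j)\le Q(r_j)$. By elliptic estimates, a subsequence of $U(r_j\,\cdot)/\sup_{B_{r_j}}|U|$ converges locally uniformly in $B_2$. The limit is a nonzero harmonic function which vanishes on a half-disc, and this is impossible.

Hence the rescalings are compact in $C^1_{loc}$. Any limit differs from the stated one by a harmonic function vanishing on a half-plane. ∎

Put $h_\nu(x)=\frac12((x\cdot\nu)^+)^2$. We use the following form of the regularity theorem of Caffarelli and of Kinderlehrer and Nirenberg ([7], [15]; see also [20]).

**THEOREM 4.6.** *There are $\varepsilon_0,C>0$ with the following property. Let $U\ge0$ solve $\Delta U=\chi_{\{U>0\}}$ in $B_1$, with $|U-h_\nu|\le\varepsilon\le\varepsilon_0$. Then, in $B_{1/2}$, $\partial\{U>0\}$ is a graph in the direction $\nu$, within distance $C\sqrt\varepsilon$ of $\{x\cdot\nu=0\}$. This graph and the restriction of $U$ to $\overline{\{U>0\}}\cap B_{1/2}$ have $C^3$ norms at most $C$.*

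By Taylor's formula and interpolation, if $x'\in B_{1/4}$ is a free boundary point with inner normal $\nu'$, then

$$|U(x)-h_{\nu'}(x-x')|\le C|x-x'|^3\ \text{ in }B_{1/2},\qquad|\nu'-\nu|\le C\varepsilon^{1/4}.\tag{4.3}$$

*Proof of Theorem 4.1.* The continuity assertion follows from Lemma 4.4. Fix a good level $t_0$, a laminated arc in $L_{t_0}$, and one of the fixed patches containing a mixed point of this arc. Let $P$ and $e$ be the data of the patch. Write $e(t)=|e(t)|\,n(\psi(t))$, and define $\Phi$ by (4.1). We shrink $I$ around $t_0$ whenever necessary.

*Step 1. The stream function.* We say that functions $\varphi_-<\varphi_+$ on $I$ define a *fan* if:

- they are right-continuous, and continuous at $t_0$;
- $e(t)\cdot n(\varphi_\pm(t))\in\{1/\lambda,1\}$;
- for a.e. $t$, the arc $Z_t=\Phi([\varphi_-(t),\varphi_+(t)],t)$ crosses the patch and lies in $M\cap L_t$.

By right-continuity, $v=t$ and $\sigma=n(\varphi)$ on $Z_t$ for every $t$. Put $Z=\bigcup_tZ_t$ and $x_\pm(t)=\Phi(\varphi_\pm(t),t)$. The ends of $Z_t$ are not mixed, so on a.e. level a mixed arc is either contained in $Z$ or disjoint from it.

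We have $e(t_0)\cdot n\ge1/\lambda$ on $Z_{t_0}$, and $e$ is continuous at $t_0$. Hence $\Phi$ provides bi-Lipschitz coordinates in a simply connected neighborhood $\mathcal N$ of $Z_{t_0}$. Define $\tilde\sigma(\Phi(\varphi,t))=n(\varphi)$ and $\tilde\tau=\tilde\sigma^\perp$. Then

$$\nabla\varphi=\tilde\tau-b\,\tilde\sigma,\qquad b=\frac{e(t)\cdot\tilde\tau}{e(t)\cdot\tilde\sigma}=\tan(\psi(t)-\varphi).$$

So $\operatorname{div}\tilde\sigma=1$ and $\operatorname{curl}\tilde\sigma=-b$. There is therefore $U\in C^1\cap H^2(\mathcal N)$ with $\sigma-\tilde\sigma=\nabla^\perp U$ and

$$U=|\nabla U|=0\ \text{ on }Z,\qquad\Delta U=(b+\operatorname{curl}\sigma)\,\chi_{\mathcal N\setminus Z},\tag{4.4}$$

$$s^2-1=-2\,\tilde\tau\cdot\nabla U+|\nabla U|^2.\tag{4.5}$$

Assume that $x^0=x_\pm(t_0)$ is an endpoint of the laminated arc. Then there are points $x^1\in L_{t_0}\setminus M$ beyond $x^0$ and arbitrarily close to it. For $t$ near $t_0$, the curve $L_t$ passes through a neighborhood of $x^1$ disjoint from $M$. A mixed arc which is disjoint from $Z$ and passes close to $x^0$ is trapped between this neighborhood and the end of $Z_t$. It is therefore short, and by Lemma 4.4 its end values agree. Both must then be $1/\lambda$. By (2.7) and (2.9),

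$$|\operatorname{curl}\sigma|\le\lambda\,l\quad\text{on such an arc of length }l.\tag{4.6}$$

In particular, $\operatorname{curl}\sigma\to0$ essentially as $x\to x^0$ outside $Z$. If $V(x^0)=1$, Lemma 4.4 excludes these arcs altogether, and near $x^0$ we have

$$\operatorname{curl}\sigma=0\ \text{ a.e. outside }Z,\qquad s\le1.\tag{4.7}$$

*Step 2. The opening of the arc.* If $|e(t_0)|\ne1$, then $e(t_0)\cdot n$ leaves $[1/\lambda,1]$ with nonzero derivative at both ends of the mixed arc. Its closure is therefore the whole laminated arc. The opening is

$$2\arccos\frac1{\lambda|e(t_0)|}\quad\text{if }|e(t_0)|<1,\qquad\arccos\frac1{\lambda|e(t_0)|}-\arccos\frac1{|e(t_0)|}\quad\text{if }|e(t_0)|>1.$$

In both cases it is less than $2\omega$.

Now let $|e(t_0)|=1$, and put $\psi_0=\psi(t_0)$. By symmetry, we may assume that the mixed arc corresponds to $(\psi_0,\psi_0+\omega)$. We claim that $x^0=\Phi(\psi_0,t_0)$ is not an endpoint of the laminated arc.

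Suppose that it is. For a.e. $t$ near $t_0$ we have $|e(t)|\ge1$, since otherwise the mixed arc at level $t$ would run through the neighborhood of $x^1$ used above. Hence

$$\varphi_-=\psi+\arccos\frac1{|e|},\qquad\varphi_+=\psi+\arccos\frac1{\lambda|e|}$$

define a fan, and (4.7) holds. Let $\ell$ be the gradient at $x^0$ of $\psi(t)-\varphi$, regarded as a function of $x$. Then

$$\ell\cdot\tau(x^0)=-1,\qquad b(x^0+x)=\ell\cdot x+o(|x|).$$

Since $t_0$ is a density point of $\{|e|=1\}$, the rescalings of $Z$ at $x^0$ converge locally in measure to $\{\ell\cdot x<0\}$. Lemma 4.5 gives

$$r^{-3}U(x^0+rx)\to\frac{((\ell\cdot x)^+)^3}{6|\ell|^2}\quad\text{in }C^1_{loc}.$$

By (4.5), $s^2-1=r^2/|\ell|^2+o(r^2)>0$ at $x^0-r\tau(x^0)$. This contradicts (4.7).

So the laminated arc continues beyond $x^0$. By Lemma 2.2, it equals $\Phi([\psi_0-\omega,\psi_0+\omega],t_0)$. This completes the proof of the first assertion.

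*Step 3. Consequences of flatness.* In Steps 3 to 5 we prove that the arc is regular under the assumption

$$|e(t_0)|\ne1,\qquad\text{or}\qquad|e|\le1\ \text{ near }t_0.\tag{4.8}$$

In the first case, let $\varphi_\pm(t)$ be the ends of the mixed arc through the patch. In the second, let $\varphi_\pm=\psi\pm\arccos(1/(\lambda|e|))$. This is a fan, by Step 2 applied at the good levels where $|e|=1$. In both cases, $\varphi_\pm$ are analytic functions of $e$, and

$$e(t)\cdot n(\varphi_j(t))=V_j,\qquad j\in\{-,+\},\tag{4.9}$$

with constants $V_j\in\{1/\lambda,1\}$. Since $0<\varphi_+-\varphi_-<\pi$, (4.9) also determines $e$ as an analytic function of $(\varphi_-,\varphi_+)$. The numbers $b_j(t)=\tan(\psi(t)-\varphi_j(t))$ stay away from zero.

The function $\varphi_j$ is differentiable at $t_0$. So the rescalings of $Z$ at $x_j(t_0)$ converge to a half-plane $\{x\cdot\nu_j<0\}$, with $|\nu_j\cdot\tau(x_j(t_0))|\ge2\delta_0$ for some $\delta_0>0$. By Step 1 and Lemma 4.5,

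$$r^{-2}U(x_j(t_0)+rx)\to b_j(t_0)h_{\nu_j}(x).\tag{4.10}$$

We say that $t$ is *$(\varepsilon,r)$-flat* if, for each of the two ends $j$, there is a unit vector $\nu$ such that

$$|\nu-\nu_j|\le\delta_0,\qquad|W-h_\nu|\le\varepsilon r^2\ \text{ in }B_r,\qquad\text{where }W=\frac{U(x_j(t)+\cdot)}{b_j(t)}.$$

Assume this, with $\varepsilon$, $r$, and $|t-t_0|$ small. The constants below are independent of these three quantities. Fix $j$ and move the origin to $x_j(t)$.

We have $1/2\le\Delta W\le2$ a.e. outside $Z$, and $\Delta W=0$ a.e. in $Z$. The maximum principle for $W-|\cdot-x|^2/8$ in $\{W>0\}$ gives the usual nondegeneracy estimate

$$\sup_{B_\rho(x)}W\ge\rho^2/8\qquad\text{if }x\in\overline{\{W>0\}},\quad B_\rho(x)\subset B_r.\tag{4.11}$$

Hence $W\le0$ in

$$E^-=B_{3r/4}\cap\{x\cdot\nu<-3\sqrt\varepsilon\,r\}.$$

This set contains points of $Z_t$ and $W$ is subharmonic, so $W=0$ in $E^-$. By the right-continuity of $\varphi_j$, every neighborhood of a point outside $Z$ meets the complement of $Z$ in positive measure. Thus $E^-\subset Z$. For the same reason, $W$ does not vanish identically near the origin. Since $W(0)=0$, the strong maximum principle gives $0\in\overline{\{W>0\}}$.

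As $\Delta(W-h_\nu)$ is bounded, interpolation gives $|\nabla W-\nabla h_\nu|\le C\sqrt\varepsilon\,r$ in $B_{r/2}$. Also, $|\tilde\tau\cdot\nu|$ and $|\tau\cdot\nu|$ are at least $\delta_0/2$ there. By (4.5), for a suitable constant $C_1$,

$$|s^2-1|\ge\frac{x\cdot\nu}{C}\quad\text{in }E^+=B_{r/2}\cap\{x\cdot\nu>C_1(\sqrt\varepsilon+r)r\}.\tag{4.12}$$

Every circle $\Phi(\cdot,t')$ and every level curve of $v$ which passes within $\delta_0r/32$ of the origin runs from $E^-$ to $E^+$ inside $B_{r/2}$. For the circles, this shows that $x_j(t')\in B_{r/2}$. So there is $c_0>0$ such that

$$|\varphi_j(t')-\varphi_j(t)|\le Cr\quad\text{if }|t'-t|\le c_0r.\tag{4.13}$$

This holds at both ends, so (4.9) gives $|e(t')-e(t)|\le Cr$. For the level curves, it shows that a mixed arc disjoint from $Z$ which passes that close to the origin has length at most $Cr$. By (4.4) and (4.6), there is $c_1>0$ such that

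$$|\Delta W-\chi_{\mathcal N\setminus Z}|\le Cr\quad\text{a.e. in }B_{c_1r}.\tag{4.14}$$

Finally, Lemma 4.4 gives $s\ge1$ near the end if $V_j=1/\lambda$, and $s\le1$ if $V_j=1$. Since $b=\partial_\varphi\log(e\cdot n)$, in either case $\pm(1-s^2)/b_\pm(t)\ge0$ near the end $x_\pm(t)$. Then (4.5) gives $\pm\tilde\tau\cdot\nabla W\ge-Cr^2$ in $B_{r/2}$. Integrating along the circles from the points $x_j(t')$, we obtain

$$W\ge-Cr^3\quad\text{in }B_{c_1r}.\tag{4.15}$$

*Step 4. Improvement of flatness.* Let $W_0\ge0$ solve $\Delta W_0=\chi_{\{W_0>0\}}$ in $B_{c_1r}$, with boundary values $W^+$. Put $Q=Cr(c_1^2r^2-|x|^2)/4$, with $C$ as in (4.14) and (4.15).

The function $W-Q-W_0$ is subharmonic where it is positive, because $W>0$ there. The function $W_0-W-Q-Cr^3$ is subharmonic where it is positive, because $W_0>0$ there. Both are nonpositive on the boundary. Hence

$$|W-W_0|\le Cr^3\quad\text{in }B_{c_1r}.\tag{4.16}$$

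After rescaling, Theorem 4.6 applies to $W_0$ with flatness $C(\varepsilon+r)$. Let $x'$ be the free boundary point of $W_0$ closest to the origin, and let $\nu'$ be the inner normal there. If $W_0(0)>0$, then (4.3) and (4.16) give $|x'|^2/4\le W_0(0)\le Cr^3$. Otherwise $W_0=0$ in $B_{|x'|}$, and (4.11) and (4.16) give $|x'|^2/8\le Cr^3$. In both cases $|x'|\le Cr^{3/2}$.

For $\rho=r^{4/3}$, we conclude from (4.3) and (4.16) that

$$\sup_{B_\rho}|W-h_{\nu'}|\le C\Big(r^3+\frac{\rho^3}r+\rho\,r^{3/2}\Big)\le C\rho^{2+1/8},\qquad|\nu'-\nu|\le C(\varepsilon+r)^{1/4}.\tag{4.17}$$

Choose $\varepsilon$ small and then $r_0$ small. By (4.10) and the continuity of $x_j$ and $b_j$ at $t_0$, we can shrink $I$ so that every $t\in I$ is $(\varepsilon,r)$-flat, with $\nu=\nu_j$, for all $r\in[r_0^{4/3},r_0]$.

Starting from each such $r$, iterate (4.17) at both ends. The changes of direction have sum less than $\delta_0$ if $\varepsilon$ and $r_0$ are small, so the iteration continues indefinitely. Therefore every $t\in I$ is $(Cr^{1/8},r)$-flat for all small $r$, uniformly in $t$.

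By (4.13), the functions $\varphi_\pm$ and $e$ are Lipschitz. So $\Phi$ and $\tilde\sigma$ are of class $C^{1,1}$. The curve $\Gamma_j=\{x_j(t):t\in I\}$ is a Lipschitz graph. It avoids $E^-$ and $E^+$, so in each ball $B_{r/2}(x_j(t))$ it lies in a strip of width $Cr^{1+1/16}$. Hence $\Gamma_j$ and $\varphi_j$ are of class $C^{1,1/16}$.

Let $R_j$ be the part of $\mathcal N\setminus Z$ near $x_j(t_0)$. For $x=\Phi(\varphi,t)\in R_j$, apply (4.12) with $r=4|x-x_j(t)|$. This gives

$$|s^2(x)-1|\ge|x-x_j(t)|/C.\tag{4.18}$$

Thus $R_j\subset\Omega_0$ if $V_j=1$, and $R_j\subset\Omega_1$ if $V_j=1/\lambda$. In $R_j$ we have $\operatorname{curl}\sigma=0$ and $\operatorname{div}\sigma=1$. So $\sigma$ is harmonic there, with boundary values $\tilde\sigma$ on $\Gamma_j$. By boundary Schauder theory [11], it is $C^1$ up to $\Gamma_j$. By (4.18), $\nabla s\ne0$ on $\Gamma_j$, the gradient being taken from $R_j$.

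*Step 5. Analyticity.* Identify $\mathbb R^2$ with $\mathbb C$, and put $n_j=\exp(i\varphi_j)$. The function $g_j=2\bar\sigma-\bar z$ is holomorphic in $R_j$. Extend it as a $C^1$ function across $\Gamma_j$. On $\Gamma_j$ we have

$$g_j(P+n_j)=\frac1{n_j}-\bar P,\qquad g_j'+\frac1{n_j^2}=\frac{2}{n_j}\,\partial_z(s^2)\ne0.\tag{4.19}$$

Put $X(t)=(P(t),\bar P(t))\in\mathbb C^2$. Equations (4.9) read

$$X_1'/n_j+X_2'\,n_j=2V_j.$$

Since $n_+^2\ne n_-^2$, they give $X'=\Psi(n_-,n_+)$, with $\Psi$ holomorphic near $(n_-(t_0),n_+(t_0))$.

Suppose first that $R_j$ lies to the left of the oriented curve $t\mapsto x_j(t)$. By (4.19) and the implicit function theorem, the equation

$$g_j(X_1+N)=1/N-X_2$$

defines a $C^1$ function $N=N_j(X)$ near $X(t_0)$ in $\mathbb C^2$. We put $p_j(X)=X_1+N_j(X)$ and $R_j^*=R_j$.

If $R_j$ lies to the right, we use instead the conjugate equation

$$g_j^*(X_2+1/N)=N-X_1,\qquad g_j^*(z)=\overline{g_j(\bar z)}.$$

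In this case we put $p_j(X)=X_2+1/N_j(X)$ and $R_j^*=\{\bar z:z\in R_j\}$.

In both cases, $N_j(X(t))=n_j(t)$, and $R_j^*$ lies to the left of the regular $C^1$ curve $t\mapsto p_j(X(t))$. Moreover, the differential of $N_j$ is complex linear at every $X$ for which $p_j(X)$ belongs to the closure of $R_j^*$. With the $C^1$ field $F=\Psi(N_-,N_+)$, we have $X'=F(X)$.

Define $X(t,y)$, for $t$ near $t_0$ and small $y\ge0$, by

$$\partial_yX=iF(X),\qquad X(t,0)=X(t).$$

At $y=0$ we have $\partial_yp_j(X)=i\,\partial_tp_j(X)$, and this vector points into $R_j^*$. So $p_j(X(t,y))\in R_j^*$ for both $j$ and small $y>0$. Consequently $dF$ is complex linear at $X(t,y)$.

It follows that $\partial_tX$ and $F(X)$ both solve the linear equation $\partial_y\xi=i\,dF(X)\xi$. They have the same initial value, so they coincide. Hence $\partial_yX=i\,\partial_tX$, and $X$ is holomorphic in $t+iy$.

The functions $X_1+X_2$ and $i(X_1-X_2)$ are real for $y=0$. By the Schwarz reflection principle, $P$ is real analytic near $t_0$. So are $e$ and $\varphi_\pm$. The harmonic field $\sigma$ in $R_j$ now has analytic data on an analytic curve, so $\sigma$ and $v$ are analytic up to $\Gamma_j$. By (4.9), $\theta$ is Lipschitz across $\Gamma_j$. Thus the arc is regular.

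*Step 6. Conclusion.* If (4.8) fails, then $|e(t_0)|=1$ and there are good levels $t_k\to t_0$ with $|e(t_k)|>1$. By Step 2, the arc at level $t_0$ has opening $2\omega$. The arcs through the patch at the levels $t_k$ are regular. Each has an endpoint on $\partial\Omega_0$, and these endpoints converge to the midpoint $x^0$ of the arc at level $t_0$.

Since $t_0$ is a density point of $\{|e|=1\}$, there are good levels $t'<t_0<t''$, arbitrarily close to $t_0$, at which $|e|=1$. Their arcs have opening $2\omega$. Join them by two short transversal segments lying in patches on either side of $x^0$. We obtain an arbitrarily small neighborhood of $x^0$ whose boundary lies in $M$. It meets $\Omega_0$, so it contains a component of $\Omega_0$. This proves the second assertion.

Finally, every nonempty open subset of $O$ contains a mixed point on a good level. Either the arc through this point satisfies (4.8), or the regular arcs at the levels $t_k$ meet the open set. By the definition of regularity, the mixed points lying on regular arcs form an open set. This set is therefore dense in $O$. ∎

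## REFERENCES

[1] J.J. Alibert, G. Bouchitté, I. Fragalà, and I. Lucardesi, *A nonstandard free boundary problem arising in the shape optimization of thin torsion rods*, Interfaces Free Bound., 15 (2013), pp. 95–119.

[2] J.-F. Babadjian and G.A. Francfort, *Uniqueness, regularity and characteristic flow for a non strictly convex singular variational problem*, arXiv:2312.01849.

[3] I. Blank, *Sharp results for the regularity and stability of the free boundary in the obstacle problem*, Indiana Univ. Math. J., 50 (2001), pp. 1077–1112.

[4] G. Bouchitté and P. Bousquet, *On a degenerate problem in the calculus of variations*, Trans. Amer. Math. Soc., 371 (2019), pp. 777–807.

[5] H. Brezis and M. Sibony, *Équivalence de deux inéquations variationnelles et applications*, Arch. Ration. Mech. Anal., 41 (1971), pp. 254–265.

[6] G. Buttazzo, J. Casado-Díaz, and F. Maestre, *Optimization problems for elliptic PDEs*, arXiv:2601.01591.

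[7] L.A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl., 4 (1998), pp. 383–402.

[8] J. Casado-Díaz, *Smoothness properties for the optimal mixture of two isotropic materials: The compliance and eigenvalue problems*, SIAM J. Control Optim., 53 (2015), pp. 2319–2349.

[9] S. Chanillo, C.E. Kenig, and T. To, *Regularity of the minimizers in the composite membrane problem in $\mathbb R^2$*, J. Funct. Anal., 255 (2008), pp. 2299–2320.

[10] L. Ferreri, I. Mazari-Fouquer, and R. Prunier, *Unstable free boundary problems in optimal control theory: Existence and regularity*, arXiv:2605.00694.

[11] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer-Verlag, Berlin, 2001.

[12] J. Goodman, R.V. Kohn, and L. Reyna, *Numerical study of a relaxed variational problem from optimal design*, Comput. Methods Appl. Mech. Engrg., 57 (1986), pp. 107–127.

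[13] T. Kato, *Schrödinger operators with singular potentials*, Israel J. Math., 13 (1972), pp. 135–148.

[14] B. Kawohl, J. Stara, and G. Wittum, *Analysis and numerical studies of a problem of shape design*, Arch. Ration. Mech. Anal., 114 (1991), doi:10.1007/BF00376139.

[15] D. Kinderlehrer and L. Nirenberg, *Regularity in free boundary problems*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (4), 4 (1977), pp. 373–391.

[16] H. Lewy, *A note on harmonic functions and a hydrodynamical application*, Proc. Amer. Math. Soc., 3 (1952), pp. 111–113.

[17] B. Lledos, *Regularity of the stress field for degenerate and/or singular elliptic problems*, Ann. Math. Blaise Pascal, 31 (2024), pp. 83–135.

[18] B. Lledos, *A uniqueness result for a two-dimensional variational problem*, Ann. Inst. Fourier (Grenoble), 76 (2026), pp. 1275–1307.

[19] F. Murat and L. Tartar, *Calculus of variations and homogenization*, in Topics in the Mathematical Modelling of Composite Materials, A. Cherkaev and R.V. Kohn, eds., Progr. Nonlinear Differential Equations Appl. 31, Birkhäuser, Boston, 1997.

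[20] A. Petrosyan, H. Shahgholian, and N. Uraltseva, *Regularity of Free Boundaries in Obstacle-Type Problems*, Grad. Stud. Math. 136, AMS, Providence, RI, 2012.
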